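# ON OPTIMALITY CONDITIONS FOR CONSTRAINED DISCONTINUOUS PROBLEMS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## Abstract

A short self-contained proof is given of the necessary optimality condition of Ermoliev and Norkin, stated in terms of mollifier subgradients, for a locally integrable lower semicontinuous function on a closed convex set in $R^n$. As in their theorem, the minimizer must be a limit of continuity points along which the function tends to its minimal value. These points no longer have to be feasible. The proof minimizes a smooth function over a translated piece of the feasible set and does not use epi-convergence. When the continuity points are feasible and the set has nonempty interior, lower semicontinuity can be dropped. It cannot be dropped for any closed convex set with empty interior and more than one point.

## Contents

1. Introduction
2. Mollifier Subgradients
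3. Constrained Discontinuous Optimization
4. Conclusions
5. Appendix

## 1 Introduction

Failures, thresholds and switching rules make the performance of a system jump when its parameters vary. The gradient at a single point then says little about where to move. One remedy is to average the performance function over small neighborhoods and follow the gradients of the averages, as in the smoothing method of Norkin, Pichler and Kozyriev [9]. To justify this, one needs to know that the limits of these gradients detect minimizers.

Ermoliev, Norkin and Wets [7] proved this for strongly lower semicontinuous functions without constraints. Ermoliev and Norkin [4, Theorem 4.3] treated convex constraints, where the limits may be infinite and are taken in the cosmic space of Rockafellar and Wets [10]. Their theorem is the subject of this paper. They continued the work in [5] and in the journal version [6]. Our comparison is with [4]. We have not checked the full texts of [5], [6], and claim no priority over them for the extensions given here.

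The proofs known to us rest on epi-convergence. The proof in [4] takes from [7] the epi-convergence of certain penalized averages and the convergence of their minimizers. Andrieu, Chopin, Fincato and Gerber [1, Theorem 3.2] adapt the same argument for unconstrained problems. Burke and Hoheisel [2] obtain related limits of gradients from the general approximation theorem [11, Corollary 8.47]. A parallel condition with limiting and horizon subgradients is proved by penalization in Lara and Ramos [8, Theorem 2].

We keep the quadratic penalty of [4], [7]. Passing in this way from an almost minimal point to an almost stationary one is an elementary form of the principle of Ekeland [3]. The simplification comes from translating the feasible set, so that the minimizer is carried to a nearby continuity point. Two inequalities for a single averaged function then replace the convergence theory. No result of the papers above is used in the proofs.

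Section 2 states the optimality condition. Section 3 gives the theorem, compares the proofs and examines the assumptions. Section 4 concludes, and the proofs are collected in Section 5.

## 2 Mollifier Subgradients

### 2.1 Averaged functions

Throughout, $F:R^n\to R$ is locally integrable and $\mathbf B$ is the closed Euclidean unit ball.

**Definition 2.1** *A sequence of mollifiers consists of probability densities $\psi^k$ vanishing outside $\rho_k\mathbf B$, where $\rho_k\to0$. The averaged functions are*
$$F^k(z)=\int F(z-t)\psi^k(t)\,dt .$$
*The mollifiers are called smooth if all $F^k$ are of class $C^1$.*

Besides smoothness, we need only the following property of an average:
$$\inf_{z+\rho_k\mathbf B}F\;\le\;F^k(z)\;\le\;\sup_{z+\rho_k\mathbf B}F. \tag{1}$$

### 2.2 The optimality condition

Let $K$ be closed and convex, let $x\in K$, and let
$$N_K(x)=\{p\mid\langle p,w-x\rangle\le0\ \text{ for all } w\in K\}.$$

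The cosmic space consists of pairs $(e,a)$ with $\|e\|=1$ and $a\in[0,+\infty]$, all pairs $(e,0)$ being identified with one point $\overline0$. Convergence means convergence of the lengths $a$ and, if their limit is not zero, of the directions $e$. A vector is represented by its direction and length.

The extended mollifier subdifferential $\overline\partial_\psi F(x)$ is the set of cosmic cluster points of all sequences $\nabla F^k(z^k)$ with $z^k\to x$. The extended normal cone $\overline N_K(x)$ consists of $\overline0$ and the pairs $(e,a)$ with $e\in N_K(x)$. (We include $\overline 0$ explicitly, as the proof in [4] does.) With the convention $-(e,a)=(-e,a)$, the condition of [4] reads
$$-\overline\partial_\psi F(x)\cap\overline N_K(x)\neq\emptyset. \tag{2}$$

We use the familiar picture of the cosmic space as a closed ball (compare [11, Chapter 3]). The map $(e,a)\mapsto\frac a{1+a}e$, with $(e,+\infty)\mapsto e$, is a homeomorphism onto $\mathbf B$ that commutes with change of sign. It sends a vector $g$ to $g/(1+\|g\|)$, and it sends $\overline N_K(x)$ onto $N_K(x)\cap\mathbf B$. Hence (2) says exactly that there are $k_j\to\infty$, $z_j\to x$ and $v\in\mathbf B$ such that
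$$\frac{\nabla F^{k_j}(z_j)}{1+\|\nabla F^{k_j}(z_j)\|}\longrightarrow v,\qquad \langle v,w-x\rangle\ge0\quad\text{for all }w\in K. \tag{3}$$
Here the $k_j$ may be taken increasing, and one puts $z^k=x$ for the unused indices.

## 3 Constrained Discontinuous Optimization

### 3.1 Lower semicontinuous functions

**Theorem 3.1** *Let $K\subseteq R^n$ be closed and convex, and let $F$ be locally integrable and lower semicontinuous. Let $x\in K$ be a local minimizer of $F$ relative to $K$. Suppose there are points $x^i\to x$ in $R^n$ at which $F$ is continuous and for which $F(x^i)\to F(x)$. Then (2) holds for every sequence of smooth mollifiers.*

The proof is in Section 5.1.

With the extra requirement $x^i\in K$, this is Theorem 4.3 of [4]. Lower semicontinuity is a standing assumption there, made at the start of its Section 4.1 and not repeated in the theorem. Section 3.2 below settles what happens if it is omitted.

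The proof differs from that in [4, Section 6.4] in four respects.

(i) Neither epi-convergence nor a theorem on convergence of minimizers is needed. Their place is taken by two applications of (1).

(ii) The penalty is added after averaging, so there is no averaged penalty to differentiate or estimate.

(iii) Zero, finite and infinite limits of gradients need no separate treatment. One limit is taken, in a linear inequality.

(iv) The continuity point lies in the translated set by construction, so its feasibility plays no role.

Recall from [7] that $F$ is *strongly lower semicontinuous* if it is lower semicontinuous and a sequence $x^i$ as in Theorem 3.1 exists at every point. Thus (iv) gives the following at once.

**Corollary 3.1** *If $F$ is locally integrable and strongly lower semicontinuous, then every local minimizer of $F$ on a closed convex set satisfies (2), for every sequence of smooth mollifiers.*

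For $K=R^n$, condition (3) forces $v=0$, and we recover the unconstrained theorem of [7]. For compact convex $K$, Proposition 4.6 of [4] asserts (2) for at least one global minimizer, by way of a separate theorem on relaxed constraints. The corollary gives it for all local minimizers.

**Example 3.1** Some assumption like the existence of the $x^i$ is necessary. Take $K=R$, $F(0)=-1$ and $F(z)=z$ for $z\ne0$. Then $F$ is lower semicontinuous and has a local minimum at $0$. But $\nabla F^k\equiv1$, so (3) fails.

### 3.2 Functions without lower semicontinuity

**Theorem 3.2** *Let $K$ be closed and convex with nonempty interior, and let $F$ be locally integrable. Let $x\in K$ be a local minimizer of $F$ relative to $K$. Suppose there are points $x^i\in K$, $x^i\to x$, at which $F$ is continuous and for which $F(x^i)\to F(x)$. Then (2) holds for every sequence of smooth mollifiers.*

The proof is in Section 5.2. It replaces the translation by a contraction toward an interior point, a standard device for mollifying on convex domains.

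**Example 3.2** Let $K$ be closed and convex, with empty interior and with two distinct points $x,w$. Put
$$F(z)=\begin{cases}0,&z\in K,\\ -\langle w-x,\,z-x\rangle,&z\notin K.\end{cases}$$
The function $F$ is locally integrable and continuous at $x$, and $x$ minimizes it on $K$. So we may take $x^i=x$. Since $K$ lies in a hyperplane, it has measure zero, and $\nabla F^k\equiv-(w-x)$ for all mollifiers. The only possible $v$ in (3) therefore has $\langle v,w-x\rangle<0$, and (2) fails.

If $K=\{x\}$, then (3) holds by compactness of $\mathbf B$. Hence Theorem 4.3 of [4], read without lower semicontinuity, is true for a given nonempty closed convex $K$ exactly when $K$ has interior points or is a single point.

### 3.3 Gaussian mollifiers and nonconvex sets

Gaussian kernels are also admitted in [4], for functions of polynomial growth. As we recall, nonconvex sets are considered in [5]. The same proof covers both.

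For a closed set $K$, a vector $p$ is a *regular normal* at $u\in K$ if $\langle p,w-u\rangle\le o(\|w-u\|)$ for $w\in K$. The *limiting normal cone* at $x$ consists of the limits of regular normals at points $u\to x$ of $K$.

**Proposition 3.1** *(a) If $|F(z)|$ is bounded by a polynomial in $\|z\|$ for large $\|z\|$, then Theorems 3.1 and 3.2 also hold for the kernels*
$$\psi^k(t)=(2\pi\theta_k^2)^{-n/2}\exp\big(-\|t\|^2/(2\theta_k^2)\big),\qquad\theta_k\downarrow0.$$
*(b) Theorem 3.1 holds for every closed set $K$ if $N_K(x)$ in (2) is the limiting normal cone.*

The proof is in Section 5.3.

## 4 Conclusions

For a lower semicontinuous function, the optimality condition rests on two bounds. The averaged function is not much above $F(x)$ at a continuity point near $x$, and it is not much below $F(x)$ on a small translate of the feasible set near $x$. The rest is the first-order condition for a smooth function and the compactness of a ball.

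The condition is only necessary. We make no claim about the convergence of stochastic search procedures to points that satisfy it.

## 5 Appendix

### 5.1 Proof of Theorem 3.1

We may assume that $x=0$ and $F(0)=0$. Choose $r>0$ such that $F\ge0$ on the compact convex set $C=K\cap r\mathbf B$. Fix $\epsilon>0$.

The open set $\{F>-\epsilon\}$ contains $C$, so it contains $C+2\delta\mathbf B$ for some $\delta\in(0,\epsilon)$. Take a continuity point $y=x^i$ with $\|y\|\le\delta$ and $F(y)<\epsilon$. Then take $k>1/\epsilon$ so large that $\rho_k\le\delta$ and $F<\epsilon$ on $y+\rho_k\mathbf B$. By (1),
$$F^k(y)\le\epsilon,\qquad F^k\ge-\epsilon\ \text{ on }\ y+C. \tag{4}$$

Let $z$ minimize $F^k(\cdot)+\|\cdot-y\|^2$ over $y+C$, and put $g=\nabla F^k(z)$. Comparing $z$ with the point $y\in y+C$ gives
$$\|z-y\|^2\le F^k(y)-F^k(z)\le2\epsilon. \tag{5}$$
Since $y+C$ is convex, the derivative of the minimized function at $z$ toward any point of this set is nonnegative:
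$$\langle g+2(z-y),\;y+w-z\rangle\ge0\qquad\text{for all }w\in C. \tag{6}$$

Let $\epsilon\to0$ along a sequence for which $g/(1+\|g\|)$ converges, and call the limit $v$. Then $k\to\infty$, $y\to0$ and, by (5), $z\to0$. Dividing (6) by $1+\|g\|$ and passing to the limit gives $\langle v,w\rangle\ge0$ for all $w\in C$. Every $w\in K$ has a positive multiple in $C$, so (3) holds. □

### 5.2 Proof of Theorem 3.2

Normalize and choose $C$ as in Section 5.1, and fix $\epsilon>0$. For large $i$, the point $x^i$ lies in $C$ and has an open neighborhood $U\subseteq\epsilon\mathbf B$ on which $F<\epsilon$. The convex set $C$ has interior points, so it is the closure of its interior. Hence there are $y$ and $\sigma>0$ with $y+2\sigma\mathbf B\subseteq U\cap C$.

Put $D=\frac12(y+C)$. By convexity, $y\in D$ and $D+\sigma\mathbf B\subseteq C$. Take $k>1/\epsilon$ with $\rho_k\le\sigma$. By (1), $F^k(y)\le\epsilon$ and $F^k\ge0$ on $D$.

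Let $z$ minimize $F^k(\cdot)+\|\cdot-y\|^2$ over $D$, and put $g=\nabla F^k(z)$. As in (5) and (6),
$$\|z-y\|^2\le\epsilon,\qquad\big\langle g+2(z-y),\;\tfrac12(y+w)-z\big\rangle\ge0\quad\text{for all }w\in C.$$
The same passage to the limit gives $\langle v,w/2\rangle\ge0$ for all $w\in C$, and (3) follows. □

### 5.3 Proof of Proposition 3.1

(a) Let $D$ be the set over which we minimized, that is, $y+C$ or $\frac12(y+C)$. In both proofs, once $y$ is chosen, there is $\sigma>0$ such that $F<\epsilon$ on $y+\sigma\mathbf B$ and $F>-\epsilon$ on $D+\sigma\mathbf B$.

For $\|t\|>\sigma$ and $\theta_k\le1$ we have
$$\psi^k(t)\le\theta_k^{-n}e^{-\sigma^2/(4\theta_k^2)}\,e^{-\|t\|^2/4}.$$
Local integrability and polynomial growth make $\int|F(z-t)|e^{-\|t\|^2/4}dt$ bounded for $z\in D$. So for all large $k$,
$$\int_{\|t\|>\sigma}|F(z-t)|\,\psi^k(t)\,dt\le\epsilon\qquad\text{for all }z\in D.$$
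Consequently $F^k(y)\le2\epsilon$ and $F^k\ge-2\epsilon$ on $D$. The Gaussian averages are smooth, and both proofs continue as before with $\|z-y\|^2\le4\epsilon$.

(b) The argument of Section 5.1 up to (5) does not use convexity. Put $u=z-y$. For small $\epsilon$ we have $\|u\|<r$, so $u$ is a local minimizer of the smooth function $F^k(y+\cdot)+\|\cdot\|^2$ on $K$. Its first-order expansion shows that $-(g+2u)$ is a regular normal to $K$ at $u$, and hence so is $-(g+2u)/(1+\|g\|)$.

Along the sequence chosen in Section 5.1, these vectors tend to $-v$ and $u\to0$. Thus $-v$ belongs to the limiting normal cone at $0$, which gives (2) through the homeomorphism of Section 2.2. □
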